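# Sample Compression Under β-Mixing, With Direct and Inverse Theorems for $l^q$-Coefficient Regularized Regression

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Coefficient regularization builds its hypothesis space from the sample on which it is trained. We ask how much dependence it tolerates when the kernel is merely bounded. We first prove a uniform concentration inequality for bounded functions built from $k$ points of a β-mixing sample. It covers all sample compression schemes with bounded loss, and it gives the independent-sample order whenever the mixing coefficients are summable. We then derive learning rates for $l^q$-coefficient regularization, $1\le q\le2$, with bounded outputs and no symmetry, positivity or capacity assumption on the kernel. For regularity $0<r\le1$ and $\beta(k)=O(k^{-\gamma})$, the exponent is $\min\{r\gamma/(1+\gamma),\,r/(1+r)\}$, and no estimator improves it over this class of kernels. Summable drift of the marginals is allowed under Hölder conditions. Finally we prove an inverse theorem for every stationary Markov chain that is mixing in the ergodic-theoretic sense. For $r<\min\{1,1/\gamma\}$, the algorithm attains the rate $m^{-r\gamma/(1+\gamma)}$ for all bounded kernels if and only if $\beta(k)=O(k^{-\gamma})$. If the chain is not β-mixing, learning can be arbitrarily slow, even with a continuous symmetric kernel.

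**INDEX TERMS** Coefficient regularization, inverse theorem, learning rate, Markov chain, β-mixing, sample compression.

## I. INTRODUCTION

Error bounds for dependent samples start from a mixing hypothesis and end with a learning rate. We study both directions of this implication for a least squares algorithm whose hypothesis space is built from the sample.

Let $X$ be a compact metric space and $Z=X\times[-1,1]$. We observe $z_t=(x_t,y_t)$, $1\le t\le m$. The law $\rho^{(t)}$ of $z_t$ has marginal $\rho_X^{(t)}$ on $X$, and its conditional distribution $\rho(\cdot|x)$ is the same for all $t$. The target is $f_\rho(x)=\int y\,d\rho(y|x)$. Errors are measured in the norm $\|\cdot\|_{\rho_X}$ of $L^2_{\rho_X}$, where $\rho_X$ is a reference probability measure.

By a *kernel* we mean any Borel function $K:X\times X\to[-1,1]$. It generates the space

$$\mathcal H_{K,z}=\Big\{f_\alpha=\sum_{j=1}^m\alpha_jK(\cdot,x_j):\ \alpha\in\mathbb R^m\Big\}.$$

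For $1\le q\le2$ and $\eta>0$, the estimator is $f_{z,\eta}=f_{\alpha^z}$, where

$$\alpha^z\in\arg\min_{\alpha\in\mathbb R^m}\Big\{\frac1m\sum_{t=1}^m(f_\alpha(x_t)-y_t)^2+\eta\sum_{j=1}^m|\alpha_j|^q\Big\}.\tag{1}$$

Our statements hold for every minimizer. We write $\pi(f)$ for the truncation of $f$ to $[-1,1]$.

One attraction of (1) is that $K$ need not be symmetric or positive semi-definite. This freedom has been explored for independent samples in [2]–[5], and for general bounded similarity functions in [6]. Kernel methods with strongly mixing (α-mixing) samples were analyzed in [7]–[9]. Guo, Ye and Cai [1] treated the whole range $1\le q\le2$ for Mercer kernels under a capacity assumption. They used the following notion of dependence, which they regard as having just the right strength.

*Definition 1:* Let $\|\nu-\nu'\|_{TV}=\sup_E|\nu(E)-\nu'(E)|$. For $k\ge1$, the coefficient $\beta(k)$ is the supremum over $j$ of the total variation distance between the joint law of $(z_t)_{t\le j}$ and $(z_t)_{t\ge j+k}$ and the product of their laws. We put $\beta(0)=1$. The sequence is β-mixing if $\beta(k)\to0$. It is polynomially β-mixing with exponent $\gamma>0$ if

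$$\beta(k)=O(k^{-\gamma}).\tag{2}$$

Following [10], they also let the marginals converge exponentially in the dual of the Hölder space $C^s(X)$, whose norm is the supremum norm plus the Hölder seminorm. Their assumptions imply the second alternative below.

*Definition 2:* The *drift condition* holds with constant $A\ge1$ if either $\rho_X^{(t)}=\rho_X$ for all $t$, or for some $0<s\le1$,

$$\sum_{t\ge1}\|\rho_X^{(t)}-\rho_X\|_{(C^s(X))^*}\le A\tag{3}$$

and the functions $f_\rho$, $K(x,\cdot)$, $K(\cdot,x)$, $x\in X$, all have $C^s(X)$ norm at most $A$.

For a Mercer kernel, a coefficient ball in $\mathcal H_{K,z}$ lies in a fixed ball of the reproducing kernel Hilbert space. This is how the independent-blocks method [11] is applied in [1]. For a general bounded kernel there need be no such fixed class of small capacity, so the dependence of the hypotheses on the sample must be faced directly. Blocking is awkward here. The points that define a hypothesis may fall in the discarded blocks, and a union bound over their positions multiplies a blocking error that is only polynomially small.

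The same difficulty arises for sample compression schemes [12], [13]. Their optimal order is known for independent samples [14]. Dagan *et al.* [15] treated them under Dobrushin's condition, where exponential concentration survives conditioning on the retained points. For *fixed* classes under β-mixing, maximal inequalities were obtained in [16] and, for non-summable coefficients, by Deb and Mukherjee [17]. We show that a bound of the fixed-class form holds for functions built from the sample, and we deduce rates for (1) with any bounded kernel.

We then show that, for stationary Markov chains that are mixing in the ergodic-theoretic sense, hypothesis (2) is equivalent to a learning rate. This gives a precise form to the view expressed in [1]. Even exponential α-mixing is no substitute, because of chains of the following well-known type.

*Example 3:* Let $X=\{0,1\}^{\mathbb N}$ and $0<b<1$. Let the coordinates of $x_t$ be independent stationary chains that flip with probability $(1-b)/2$ at each step. The Walsh functions diagonalize the transition operator, with eigenvalues $1,b,b^2,\dots$, so the α-mixing coefficient at lag $k$ is at most $b^k$. However, $x_1$ and $x_{1+k}$ agree in a limiting proportion $(1+b^k)/2$ of the coordinates, while independent points agree in proportion $1/2$. Hence $\beta(k)=1$ for all $k$.

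Section II states the results and the error decomposition. Sections III–V bound the individual errors. Section VI proves the upper and lower learning rates, Section VII proves the inverse theorem, and Section VIII concludes.

## II. MAIN RESULTS AND ERROR DECOMPOSITION

For a bounded function $g$ on $Z$, put

$$\bar\rho(g)=\frac1m\sum_{t=1}^m\int g\,d\rho^{(t)},\qquad \rho_z(g)=\frac1m\sum_{t=1}^mg(z_t),\qquad\Delta(g)=\bar\rho(g)-\rho_z(g).$$

If $g$ depends on the sample, the sample is held fixed in the integrals.

Except in Theorem 9 and its proof, $\beta$ may be any nonincreasing sequence with $\beta(0)=1$ that bounds the mixing coefficients. For $u>0$, define

$$a(u)=\min\{a\in\mathbb N,\ a\ge1:\beta(a)\le ua\},\qquad\varphi(u)=u\,a(u),\qquad\psi(u)=\Big(u\sum_{j=0}^{a(u)-1}\beta(j)\Big)^{1/2}.$$

Similar quantities appear in [17]. Since $a(u)$ is nonincreasing, for $c\ge1$ we have

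$$\varphi(cu)\le c\,\varphi(u),\qquad\psi(cu)\le\sqrt c\,\psi(u).\tag{4}$$

Moreover,

$$\beta(a(u))\le\varphi(u),\qquad\psi(u)^2\le\varphi(u),\qquad\varphi(u)\le\sqrt2\,\psi(u)\ \text{ if }u\le1.\tag{5}$$

The last inequality is clear if $a=a(u)=1$. Otherwise it follows from $\sum_{j<a}\beta(j)\ge a\beta(a-1)\ge ua^2/2$.

If $\beta(k)\to0$, then $\varphi(u)$ and $\psi(u)$ tend to zero with $u$. Under (2), write $\zeta=\gamma/(1+\gamma)$. Then $\varphi(u)=O(u^\zeta)$ as $u\to0$, and

$$\psi(u)=\begin{cases}O(u^{1/2}),&\gamma>1,\\ O\big((u\log(1/u))^{1/2}\big),&\gamma=1,\\ O(u^\zeta),&\gamma<1.\end{cases}\tag{6}$$

*Definition 4:* A *family of order $k$* is a finite collection of functions

$$g_\theta(\cdot)=\Phi_\theta\big((z_i)_{i\in I(\theta)},\,\cdot\,\big),\qquad\theta\in\Theta,$$

on $Z$. Here $I(\theta)\subseteq\{1,\dots,m\}$ is a nonrandom set with at most $k$ elements, and $\Phi_\theta$ is a nonrandom Borel function with values in $[-1,1]$.

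We write $\langle F\rangle_Q=\sum_\theta Q(\theta)F(\theta)$, and $\mathrm{KL}$ denotes relative entropy.

*Theorem 5:* Let $\{g_\theta\}$ be a family of order $k\ge0$, and let $\mu$ be a nonrandom probability measure on $\Theta$. Let $D\ge0$ and $u\ge(k+D+1)/m$. There is an absolute constant $C$ such that

$$\mathbb E\sup_{\mathrm{KL}(Q\|\mu)\le D}\big\langle|\Delta(g_\theta)|\big\rangle_Q\le C\psi(u),\tag{7}$$

and, for $0<\tau\le1$,

$$\mathbb E\sup_{\mathrm{KL}(Q\|\mu)\le D}\Big\langle\big(|\Delta(g_\theta)|-\tau\bar\rho(g_\theta^2)\big)_+\Big\rangle_Q\le\frac C\tau\,\varphi(u).\tag{8}$$

Neither stationarity nor the drift condition is needed. Taking $\mu$ uniform and $D\ge\log|\Theta|$ bounds the maximum over $\Theta$. There are at most $(em/k)^k$ index sets of size at most $k$, so (4) gives the following consequence, with $\tau=1/2$ for its second part.

*Corollary 6:* Suppose an algorithm inspects the whole sample and selects at most $k$ of its points, $1\le k\le m$, together with one of $N$ messages. Suppose its output is a fixed measurable function of this selection. Let $g:Z\to[0,1]$ be the loss of the output, and let $d=k\log(em/k)+\log N$. Then

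$$\mathbb E|\Delta(g)|\le C\psi(d/m).$$

If $\rho_z(g)=0$ almost surely, then $\mathbb E\bar\rho(g)\le C\varphi(d/m)$.

When $\sum\beta(j)<\infty$, the first bound has the order $\sqrt{d/m}$ known for independent samples. Remark 17 shows that fixed classes already attain the order of (8) for every $\beta$, and the order of (7) for polynomial rates with $\gamma<1$.

We turn to algorithm (1). Define, at every point of $X$,

$$L_Kv(x)=\int K(x,x')v(x')\,d\rho_X(x'),\qquad L_K^*w(x')=\int K(x,x')w(x)\,d\rho_X(x),$$

and let $T=L_KL_K^*$ on $L^2_{\rho_X}$. The regularity condition of order $r$ is

$$f_\rho=T^{r/2}h_\rho\quad\text{for some }h_\rho\text{ with }\|h_\rho\|_{\rho_X}\le1.\tag{9}$$

For a Mercer kernel, $T^{r/2}=L_K^r$, so this is the condition of [1]. The unit bounds on $K$, $y$ and $h_\rho$ can be arranged by scaling.

*Theorem 7:* Let $K$ be any kernel, $1\le q\le2$ and $0<r\le1$. Assume (9) and the drift condition. Put $L=q/(q-1)$ if $q>1$ and $L=\log(em)$ if $q=1$, and let

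$$\omega=\max\big\{\varphi(1/m)^{1/2},\ \psi(L/m)^{1/(1+r)}\big\}.$$

There are positive constants $C=C(A)$ and $c=c(A,q)$ with the following property. For all $m\ge1$ and $0<\delta<1$, the choice $\eta=c\,\delta^{q-2}m^{q-1}\omega^{2r+q(1-r)}$ gives, with confidence $1-\delta$,

$$\|\pi(f_{z,\eta})-f_\rho\|_{\rho_X}^2\le C\delta^{-2}\omega^{2r}.\tag{10}$$

The bound tends to zero for every β-mixing sequence. Under (2), it follows from (6) that

$$\omega^{2r}=O\Big(m^{-\min\left\{\frac{r\gamma}{1+\gamma},\ \frac r{1+r}\right\}}\Big)\tag{11}$$

up to a logarithmic factor. That factor is absent if $q>1$ and $(r,\gamma)\ne(1,1)$. It is absent for every $q$ if $r<\min\{1,1/\gamma\}$, since then $\psi(L/m)^{2/(1+r)}=o(m^{-\zeta})$.

For $r=1$ and $\gamma>1$, the exponent is $1/2$, while that of [1, Theorem 7] is at most $2/5$. For other parameters, the exponent stated in [1] for its smaller class of kernels can exceed ours. For bounded kernels, the exponent in (11) cannot be improved.

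*Theorem 8:* Fix $m\ge1$, $0<r\le1$ and a sequence $\beta$. There are a finite space $X$ and a symmetric kernel $K$ with the following property. For every estimator $f_z$, some identically distributed sample satisfies (9), has mixing coefficients at most $\beta$, and gives

$$\|f_z-f_\rho\|_{\rho_X}^2\ge c\max\big\{\varphi(1/m)^r,\ m^{-r/(1+r)}\big\}$$

with probability at least $1/16$. Here $c>0$ is absolute.

Theorem 8 concerns the worst sampling process. The inverse theorem concerns each individual chain.

*Theorem 9:* Let $(x_t)$ be a stationary Markov chain on $X$ with marginal $\rho_X$ and mixing coefficients $\beta(k)$. Assume it is mixing in the ergodic-theoretic sense, that is,

$$\mathbb P(x_1\in E,\ x_n\in F)\to\rho_X(E)\rho_X(F)\quad\text{for all Borel sets }E,F.\tag{12}$$

Given the inputs, let the outputs be drawn independently from $\rho(\cdot|x_t)$.

(i) Suppose the chain is not β-mixing. For every positive sequence $\varepsilon_m\to0$ there is a continuous symmetric kernel with the following property. For $f_\rho=L_K1$ and $y_t=f_\rho(x_t)$, almost surely, for all large $m$,

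$$\|\pi(f_{z,\eta})-f_\rho\|_{\rho_X}^2\ge\varepsilon_m\quad\text{for all }\eta>0\text{ and }1\le q\le2.$$

(ii) Fix $\gamma>0$, $0<r<\min\{1,1/\gamma\}$ and $1\le q\le2$, and consider the bound

$$\|\pi(f_{z,\eta_m})-f_\rho\|_{\rho_X}^2\le Cm^{-r\gamma/(1+\gamma)}.\tag{13}$$

The following statements are equivalent.

- (a) $\beta(k)=O(k^{-\gamma})$.
- (b) For every $0<\delta<1$ there are $C$ and $(\eta_m)$ such that (13) holds with confidence $1-\delta$ for each $m$, each kernel and each $\rho(\cdot|x)$ satisfying (9).
- (c) For each kernel and each $f_\rho:X\to[-1,1]$ satisfying (9), with $y_t=f_\rho(x_t)$, there are $C$ and $(\eta_m)$ such that (13) holds with confidence $2/3$ for each large $m$.

In (c), the constant and the parameters may depend on $K$ and $f_\rho$. Condition (12) excludes periodicity and follows from α-mixing, so part (i) applies to Example 3.

We now give the error decomposition. Write

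$$\|\alpha\|_{(q)}=\Big(m^{q-1}\sum_j|\alpha_j|^q\Big)^{1/q},\qquad\lambda=\eta\,m^{1-q},\qquad\|F\|_z^2=\rho_z(F^2).$$

The penalty in (1) is $\lambda\|\alpha\|_{(q)}^q$, and $\|\alpha\|_{(q)}$ is nondecreasing in $q$. Define

$$\chi(e)=\begin{cases}e^2,&|e|\le2,\\8-(4-|e|)^2,&2\le|e|\le4,\\8,&|e|\ge4.\end{cases}$$

Then $\chi'$ is 2-Lipschitz, and

$$(\pi(f)(x)-y)^2\le\chi(f(x)-y)\le(f(x)-y)^2.\tag{14}$$

We compare $\alpha^z$ with the vector $\alpha^0$ given by

$$w=(T+\omega^2I)^{-1}f_\rho,\qquad v=L_K^*w,\qquad\alpha_j^0=v(x_j)/m.$$

Let $\xi(x,y)=y-f_\rho(x)$. Since $\bar\rho(\xi F)=0$ for every bounded function $F$ on $X$, we have

$$\bar\rho\big((\pi(f_\alpha)-f_\rho)^2\big)=\bar\rho\big((\pi(f_\alpha)-y)^2\big)-\bar\rho(\xi^2),$$

$$\|f_{\alpha^0}-y\|_z^2-\bar\rho(\xi^2)=\|f_{\alpha^0}-f_\rho\|_z^2+2\Delta(\xi f_{\alpha^0})-\Delta(y^2-f_\rho^2).$$

By these identities and (14), every $\alpha$ whose objective in (1) is at most that of $\alpha^0$ satisfies

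$$\bar\rho\big((\pi(f_\alpha)-f_\rho)^2\big)+\lambda\|\alpha\|_{(q)}^q\le\mathcal S(\alpha)+2\mathcal H+2\mathcal D+\lambda\|\alpha^0\|_{(q)}^q,\tag{15}$$

where

$$\mathcal S(\alpha)=\Delta\big(\chi(f_\alpha-y)\big)+2\Delta(\xi f_{\alpha^0})-\Delta(y^2-f_\rho^2),$$

$$\mathcal H=\|f_{\alpha^0}-L_Kv\|_z^2,\qquad\mathcal D=\|L_Kv-f_\rho\|_z^2.$$

These are the sample, hypothesis and approximation errors. Passing from $\bar\rho$ to $\rho_X$ adds the drift error

$$\mathcal P(\alpha)=\|\pi(f_\alpha)-f_\rho\|_{\rho_X}^2-\bar\rho\big((\pi(f_\alpha)-f_\rho)^2\big).$$

The left side of (10) is at most 4, so in proving Theorem 7 we may assume $\omega\le1$. Put $R=\omega^{r-1}\ge1$ and $\varepsilon=\omega^{2r}=R^2\omega^2$. Then

$$1/m\le\varphi(1/m)\le\omega^2,\qquad R\,\psi(L/m)\le\varepsilon.\tag{16}$$

In Sections III–VI, $C$ denotes constants depending at most on $A$. In Section IV they are absolute.

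## III. ESTIMATES FOR THE APPROXIMATION AND DRIFT ERROR

*Lemma 10:* Under (9),

$$\|w\|_{\rho_X}\le R/\omega,\qquad\|v\|_\infty\le R/\omega,\qquad\|v\|_{\rho_X}\le R,\qquad\|L_Kv-f_\rho\|_{\rho_X}\le R\omega.$$

*Proof:* For $\sigma\ge0$ and $0<p\le2$, we have $\sigma^p/(\sigma^2+\omega^2)\le\omega^{p-2}$. Apply the spectral theorem to $T^{1/2}$. The choice $p=r$ gives the first bound, and the second follows since $|K|\le1$. The choice $p=1+r$ gives the third, because $\|v\|_{\rho_X}=\|T^{1/2}w\|_{\rho_X}$. Finally, $L_Kv-f_\rho=-\omega^2w$ in $L^2_{\rho_X}$. ∎

*Proposition 11:* Under the assumptions of Theorem 7,

$$\bar\rho(v^2)\le CR^2,\qquad\sup_x\big|\bar\rho(K(x,\cdot)v)-L_Kv(x)\big|\le CR\omega,\tag{17}$$

$$\mathbb E\mathcal D\le C\varepsilon,\qquad|\mathcal P(\alpha)|\le C(1+\|\alpha\|_{(1)})/m.\tag{18}$$

*Proof:* If all marginals equal $\rho_X$, the claims follow from Lemma 10. Otherwise, (3) gives

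$$\Big|\bar\rho(F)-\int F\,d\rho_X\Big|\le A\|F\|_{C^s}/m.\tag{19}$$

The integral formulas for $v$ and $L_Kv$ give $\|v\|_{C^s}\le AR/\omega$ and $\|L_Kv\|_{C^s}\le AR$. The $C^s$ norm is submultiplicative. For the three functions $v^2$, $K(x,\cdot)v$ and $(L_Kv-f_\rho)^2$, the right side of (19) is therefore at most

$$\frac{CR^2}{m\omega^2},\qquad\frac{CR}{m\omega},\qquad\frac{CR^2}m,$$

respectively. Lemma 10 and $1/m\le\omega^2$ now give the first three claims.

The function $\pi(f_\alpha)-f_\rho$ is bounded by 2 and has Hölder seminorm at most $A(1+\|\alpha\|_{(1)})$. Applying (19) to its square gives the last claim. ∎

## IV. ESTIMATES FOR THE SAMPLE ERROR

To prove Theorem 5, we replace the supremum by an average under exponential weights, as in the stability argument of Steinke and Ullman [18]. We then delete a time window around each observation, a device used in other forms in [19] and [20]. The additional step is to delete also the hypotheses built from points in that window. Each hypothesis is affected by few windows, so this costs little in total.

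*Lemma 12:* Fix $t$ and $j\ge0$, and let $W_j=(z_i:1\le i\le m,\ |i-t|\ge j)$. For every Borel function $h$ with $|h|\le B$,

$$\Big|\mathbb Eh(W_j,z_t)-\mathbb E\int h(W_j,z')\,d\rho^{(t)}(z')\Big|\le6B\beta(j).$$

*Proof:* The case $j=0$ is trivial. For $j\ge1$, split $W_j$ into its parts $W^-$ before $t$ and $W^+$ after $t$. Writing $\mathcal L$ for the law, consider

$$\mathcal L(W^-,z_t,W^+),\quad\mathcal L(W^-)\otimes\mathcal L(z_t,W^+),\quad\mathcal L(W^-)\otimes\rho^{(t)}\otimes\mathcal L(W^+),\quad\mathcal L(W^-,W^+)\otimes\rho^{(t)}.$$

Up to the order of coordinates, consecutive laws are within $\beta(j)$ in total variation. The first and last are thus within $3\beta(j)$. ∎

For a family of order $k$ and parameters $\kappa>0$, $0\le\tau\le1$, define

$$H(\theta)=\Delta(g_\theta)-\tau\bar\rho(g_\theta^2),$$

and let $G$ be the random probability measure $G(\theta)\propto\mu(\theta)e^{\kappa mH(\theta)}$.

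*Lemma 13:* For every integer $a\ge1$,

$$\mathbb E\langle\Delta(g_\theta)\rangle_G\le\frac{8ka}m+6\beta(a)+12\kappa\sum_{j=0}^{a-1}\beta(j).\tag{20}$$

If $\kappa\le1/(6a)$, then also

$$\mathbb E\langle\Delta(g_\theta)\rangle_G\le C\Big(\frac{ka}m+\beta(a)\Big)+30a\kappa\,\mathbb E\langle\bar\rho(g_\theta^2)\rangle_G.\tag{21}$$

*Proof:* We may assume $\mu>0$ on $\Theta$. Put

$$e_t(\theta)=\int g_\theta\,d\rho^{(t)}-g_\theta(z_t),\qquad V_t(\theta)=g_\theta(z_t)^2,\qquad\bar V_t(\theta)=\int g_\theta^2\,d\rho^{(t)}.$$

For fixed $t$, let $J_j=\{1\le i\le m:|i-t|<j\}$, and set

$$\Theta_t=\{\theta:I(\theta)\cap J_a=\emptyset\},\qquad b_t=G(\Theta\setminus\Theta_t).$$

Each $\theta$ lies outside $\Theta_t$ for at most $2ka$ values of $t$. Hence, for every sample,

$$\sum_{t=1}^mb_t\le2ka.\tag{22}$$

The set $\Theta_t$ is nonrandom. If it is empty, then $b_t=1$, and the estimates (24)–(26) below are trivial. Otherwise, define probability measures

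$$G_j(\theta)\propto G(\theta)1_{\Theta_t}(\theta)\exp\Big(\kappa\sum_{i\in J_j}g_\theta(z_i)\Big),\qquad0\le j\le a.$$

For $\theta\in\Theta_t$, the function $g_\theta$ is determined by $W_a$. The exponential factor cancels the terms of $\kappa mH(\theta)$ that evaluate $g_\theta$ in $J_j$. Thus $G_j$ is a function of $W_j$ alone. Also, $G_0$ is $G$ conditioned on $\Theta_t$, so

$$|\langle F\rangle_G-\langle F\rangle_{G_0}|\le b_t(\max F-\min F).\tag{23}$$

We use the following identity: if $Q^\sigma\propto Qe^{\sigma U}$, then $\frac d{d\sigma}\langle F\rangle_{Q^\sigma}=\mathrm{Cov}_{Q^\sigma}(F,U)$.

Let $h_j(\cdot)=\langle g_\theta(\cdot)\rangle_{G_j}$. Since $J_{j+1}\setminus J_j$ has at most two elements, the identity gives $\|h_j-h_{j+1}\|_\infty\le2\kappa$. The function $h_j-h_{j+1}$ is determined by $W_j$. Apply Lemma 12 to each term of

$$h_0=h_a+\sum_{j<a}(h_j-h_{j+1})$$

and use (23). This yields

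$$\mathbb E\langle e_t\rangle_G\le4\mathbb Eb_t+6\beta(a)+12\kappa\sum_{j<a}\beta(j).\tag{24}$$

Averaging over $t$ and using (22) proves (20).

Now let $\kappa\le1/(6a)$ and $U=\sum_{i\in J_a}g_\theta(z_i)$. For $0\le\sigma\le\kappa$, we have $|\sigma U|\le1/3$. The probability measure proportional to $G_0e^{\sigma U}$ therefore lies between $G_0/2$ and $2G_0$. Use $|\mathrm{Cov}(F,F')|\le\frac12\langle F^2+F'^2\rangle$ and $e_t^2\le2V_t+2\bar V_t$ in the covariance identity to get

$$|\langle e_t\rangle_{G_0}-\langle e_t\rangle_{G_a}|\le\kappa\sum_{i\in J_a}\langle2V_t+2\bar V_t+V_i\rangle_{G_0}.$$

By Lemma 12 and (23),

$$\mathbb E\langle e_t\rangle_G\le6\mathbb Eb_t+6\beta(a)+\kappa\sum_{i\in J_a}\mathbb E\langle2V_t+2\bar V_t+V_i\rangle_G.\tag{25}$$

The same tools give

$$\begin{aligned}\mathbb E\langle V_t\rangle_G&\le\mathbb Eb_t+2\mathbb E\langle V_t\rangle_{G_a}\le\mathbb Eb_t+2\mathbb E\langle\bar V_t\rangle_{G_a}+12\beta(a)\\&\le5\mathbb Eb_t+4\mathbb E\langle\bar V_t\rangle_G+12\beta(a).\end{aligned}\tag{26}$$

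Summed over $t$, the last term of (25) is at most $6a\kappa\sum_t\mathbb E\langle V_t+\bar V_t\rangle_G$. Inserting (26) and (22) proves (21). ∎

*Proof of Theorem 5:* Enlarge the family to $\{\sigma g_\theta:\sigma\in\{-1,0,1\}\}$, and replace $\mu$ by its product with the uniform measure. Given $Q$, attach to each $\theta$ a sign that maximizes $H$. This raises the relative entropy by $\log3$. It is therefore enough to bound $\langle H\rangle_Q$ on the enlarged family when $\mathrm{KL}(Q\|\mu)\le D+\log3\le2mu$, with $\tau=0$ for (7).

The measure $G$ maximizes $\langle H\rangle_Q-\mathrm{KL}(Q\|\mu)/(\kappa m)$. Hence every such $Q$ satisfies

$$\langle H\rangle_Q\le\langle H\rangle_G+2u/\kappa.$$

Take $a=a(u)$, so that $ka/m+\beta(a)\le2\varphi(u)$.

For (7), apply (20) with $\kappa=u/\psi(u)$. The resulting bound is $C(\varphi(u)+\psi(u))$, which suffices by (5) if $u\le1$. If $u>1$, then $\psi(u)>1$ and (7) is trivial.

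For (8), apply (21) with $\kappa=\tau/(30a)$. Then $\mathbb E\langle H\rangle_G\le C\varphi(u)$ and $2u/\kappa=60\varphi(u)/\tau$. ∎

A function $f_\alpha$ may use all $m$ sample points. The next lemma represents it as an average over a family of order one. Let $\Omega=\{1,\dots,m\}\times\{-1,1\}$, with uniform measure $\mu_\Omega$.

*Lemma 14:* If $B>0$ and $\|\alpha\|_{(q)}\le B$, there is a probability measure $p_\alpha$ on $\Omega$ with

$$\alpha_j=B\sum_\sigma\sigma p_\alpha(j,\sigma),\qquad\mathrm{KL}(p_\alpha\|\mu_\Omega)\le2L.$$

*Proof:* Take

$$p_\alpha(j,\sigma)=\frac{(\sigma\alpha_j)_+}B+\frac{1-\|\alpha\|_{(1)}/B}{2m}.$$

Its relative entropy is at most $\log(2m)$, which settles $q=1$. For $q>1$, the density $2mp_\alpha$ has $L^q(\mu_\Omega)$ norm at most 3. Jensen's inequality bounds the relative entropy by $\frac q{q-1}\log3$. ∎

To pass through the loss function, we combine Maurey's sampling argument [21] with a doubling construction like that of Nacu and Peres [22].

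*Proposition 15:* For every kernel and every $B\ge1$,

$$\mathbb E|\Delta(y^2-f_\rho^2)|+\mathbb E\sup_{\|\alpha\|_{(q)}\le1}|\Delta(\xi f_\alpha)|\le C\psi(L/m),\tag{27}$$

$$\mathbb E\sup_{\|\alpha\|_{(q)}\le B}\big|\Delta(\chi(f_\alpha-y))\big|\le CB\psi(L/m).\tag{28}$$

*Proof:* For (27), apply (7) to the single function $y^2-f_\rho^2$ and to the family $\{\sigma\xi K(\cdot,x_j)/2\}$ of order one. Lemma 14 and (4) give the claim.

For (28), let $k$ run through the powers of two. For $\theta=((j_i,\sigma_i))_{i\le k}\in\Omega^k$, put

$$f_\theta=\frac Bk\sum_{i=1}^k\sigma_iK(\cdot,x_{j_i}),\qquad\ell_\theta=\chi(f_\theta-y),\qquad F_{\alpha,k}=\langle\ell_\theta\rangle_{p_\alpha^{\otimes k}}.$$

Since $\chi'$ is 2-Lipschitz, every bounded random variable $U$ satisfies

$$|\mathbb E\chi(U)-\chi(\mathbb EU)|\le\mathrm{Var}\,U.\tag{29}$$

Consequently, $\|F_{\alpha,k}-\chi(f_\alpha-y)\|_\infty\le B^2/k$.

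For $k\ge2$, let $\theta_S$ be the subtuple indexed by a uniformly chosen set $S\subset\{1,\dots,k\}$ of size $k/2$. Define $D_\theta=\ell_\theta-\mathbb E_S\ell_{\theta_S}$. At each point $x$, the value $f_{\theta_S}(x)$ is the mean of $k/2$ draws without replacement from $k$ numbers in $[-B,B]$. Its expectation is $f_\theta(x)$ and its variance is at most $B^2/(k-1)$. Hence (29) gives

$$\|D_\theta\|_\infty\le2B^2/k\quad\text{for every }\theta\in\Omega^k.$$

Furthermore, $\langle D_\theta\rangle_{p_\alpha^{\otimes k}}=F_{\alpha,k}-F_{\alpha,k/2}$. If $k_0$ is the least power of two with $k_0\ge B^2$, we obtain the uniformly convergent expansion

$$\chi(f_\alpha-y)=\langle\ell_\theta\rangle_{p_\alpha^{\otimes k_0}}+\sum_{k>k_0}\langle D_\theta\rangle_{p_\alpha^{\otimes k}}.$$

The families $\{\ell_\theta/8\}$ and $\{kD_\theta/(2B^2)\}$ indexed by $\Omega^k$ have order $k$ and do not depend on $\alpha$. Also, $\mathrm{KL}(p_\alpha^{\otimes k}\|\mu_\Omega^{\otimes k})\le2kL$. Apply (7) with $u=4kL/m$, and then (4). The left side of (28) is at most

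$$C\psi(L/m)\Big(\sqrt{k_0}+\sum_{k>k_0}\frac{B^2}{\sqrt k}\Big)\le CB\psi(L/m),$$

because the sum runs over powers of two. ∎

## V. ESTIMATES FOR THE HYPOTHESIS ERROR

The function $f_{\alpha^0}$ is evaluated at the same points that define it. We handle this by applying (8) to the transposed kernel.

*Proposition 16:* Under the assumptions of Theorem 7,

$$\mathbb E\|\alpha^0\|_{(q)}\le CR,\qquad\mathbb E\sqrt{\mathcal H}\le C\sqrt\varepsilon.$$

*Proof:* The first bound follows from $\mathbb E\|\alpha^0\|_{(2)}^2=\bar\rho(v^2)$ and (17).

Let $F(x)=\bar\rho(K(x,\cdot)v)-f_{\alpha^0}(x)$. By (17), $\sqrt{\mathcal H}\le\|F\|_z+CR\omega$. Consider

$$g_{j,\sigma}=\sigma\frac\omega RK(x_j,\cdot)v,\qquad(j,\sigma)\in\Omega.$$

By Lemma 10, this is a family of order one. By (17), $\bar\rho(g_{j,\sigma}^2)\le C\omega^2$. Moreover, $\sigma F(x_j)=(R/\omega)\Delta(g_{j,\sigma})$. Duality and Lemma 14 with $q=2$ give

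$$\|F\|_z=\sup_{\|\alpha\|_{(2)}\le1}\sum_j\alpha_jF(x_j)\le\frac R\omega\sup_{\mathrm{KL}(Q\|\mu_\Omega)\le4}\big\langle|\Delta(g_{j,\sigma})|\big\rangle_Q.$$

Use (8) with $\tau=1$ and $u=6/m$. By (4) and (16),

$$\mathbb E\|F\|_z\le\frac{CR}\omega\big(\omega^2+\varphi(1/m)\big)\le CR\omega=C\sqrt\varepsilon.\qquad∎$$

## VI. ESTIMATES FOR THE TOTAL ERROR

*Proof of Theorem 7:* By Proposition 16, there is $C_1\ge1$ such that, with $B=2C_1R/\delta$,

$$\|\alpha^0\|_{(q)}\le B/2$$

with confidence $1-\delta/2$. Apply Markov's inequality, at level $\delta/10$ each, to $\mathcal D$, to $\sqrt{\mathcal H}$ and to the three random variables in Proposition 15. By (16), there is $C_2$ such that, with confidence $1-\delta$, the preceding bound holds together with

$$\sup_{\|\alpha\|_{(q)}\le B}\mathcal S(\alpha)+2\mathcal H+2\mathcal D\le C_2\varepsilon/\delta^2.$$

Choose $\lambda$ so that $\lambda B^q=4C_2\varepsilon/\delta^2$. This is the stated value of $\eta$, with $c=4C_2/(2C_1)^q$.

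Let $\Gamma$ be the convex set of vectors whose objective in (1) is at most that of $\alpha^0$. On the above event, (15) shows that each $\alpha\in\Gamma$ with $\|\alpha\|_{(q)}\le B$ satisfies

$$\bar\rho\big((\pi(f_\alpha)-f_\rho)^2\big)+\lambda\|\alpha\|_{(q)}^q\le\tfrac34\lambda B^q.\tag{30}$$

So $\Gamma$ contains no vector of norm exactly $B$. Since it is convex and contains $\alpha^0$, it lies inside the ball of radius $B$. Hence (30) applies to $\alpha^z$. Adding the drift error from (18), we obtain

$$\|\pi(f_{z,\eta})-f_\rho\|_{\rho_X}^2\le3C_2\varepsilon/\delta^2+CB/m\le C\varepsilon/\delta^2.\qquad∎$$

For the lower bounds we use a *block process*. Fix $1/m\le u\le1$ and two probability measures $\nu_0,\nu_1$. Put $a=a(u)\le m$ and $p=\varphi(u)/8\le1/4$. Divide time into independent consecutive blocks of length $a$. With probability $1-p$, a block consists of independent draws from $\nu_0$. With probability $p$, it is *exceptional* and repeats one draw from $\nu_1$.

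Every marginal equals $(1-p)\nu_0+p\nu_1$, and the mixing coefficients vanish at lags $j\ge a$. At a lag $1\le j<a$, at most one block meets both the past and the future. For its two parts, the joint law and the product of the marginals both dominate $(1-p)^2$ times a product of copies of $\nu_0$. The coefficient is therefore at most

$$2p\le u(a-1)<\beta(a-1)\le\beta(j).$$

The expected number of exceptional blocks meeting $\{1,\dots,m\}$ is at most $2mp/a=mu/4$.

*Proof of Theorem 8:* We use Assouad's method, with one construction for each term of the maximum. In both, $X$ contains points $1,\dots,N$ of mass at least $1/(2N)$ each, and $f_\rho(i)=b\sigma_i$, where $\sigma$ is uniform on $\{-1,1\}^N$. Let $d$ be the proportion of indices with $\operatorname{sign}f_z(i)\ne\sigma_i$, where $\operatorname{sign}0=1$. Then

$$\|f_z-f_\rho\|_{\rho_X}^2\ge b^2d/2.$$

If $\mathbb Ed\ge1/8$, then for some fixed $\sigma$ we have $d\ge1/16$ with probability at least $1/16$. It remains to obtain $\mathbb Ed\ge1/8$ with $b$ of the required size.

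First, let $N=2m$ and let $X$ be the disjoint union of $\{1,\dots,N\}$ and $\{-1,1\}^N$. Set $K(i,\sigma')=K(\sigma',i)=\sigma_i'$, and $K=0$ elsewhere. Use the block process with $u=1/m$, with $\nu_0$ uniform on $\{1,\dots,N\}$, and with $\nu_1$ the point mass at $\sigma$. Let $h_\rho(i)=\sigma_i$, and $h_\rho=0$ elsewhere. Then $Th_\rho=p(1-p)h_\rho$, so (9) holds for $f_\rho=bh_\rho$ with

$$b^2=(p(1-p))^r\ge c\,\varphi(1/m)^r.$$

Take $y_t=f_\rho(x_t)$. With probability at least $3/4$, no block in the sample is exceptional. In that case at least half of the $N$ points are unvisited, and their signs are independent of the data. Hence $\mathbb Ed\ge3/16$.

Second, let $N$ be the least power of two with $N^{1+r}\ge2m$. Take independent uniform inputs on $X=\{1,\dots,N\}$, and let $K$ be the symmetric Sylvester–Hadamard matrix. Then $T=I/N$, so (9) holds with $b=N^{-r/2}/2$, and $b^2\ge cm^{-r/(1+r)}$. Let the outputs be conditionally independent signs with means $f_\rho(x_t)$. The two sample laws obtained by flipping one $\sigma_i$ have relative entropy

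$$\frac mN\,b\log\frac{1+b}{1-b}\le\frac{4mb^2}N\le\frac12.$$

By Pinsker's inequality, their total variation distance is at most $1/2$. Hence $\mathbb Ed\ge1/4$. ∎

*Remark 17:* For an integer $1\le d\le m$, use the block process with $u=d/m$, with $\nu_0$ the point mass at $0$, and with $\nu_1$ uniform on $\{1,\dots,d\}$. The unvisited part of $\{1,\dots,d\}$ has expected mass at least $3p/4$. Consider the fixed class of indicators of subsets of $\{1,\dots,d\}$, with $\mu$ uniform and $D=d$. The left sides of (7) and of (8) with $\tau=1/2$ are then at least $c\varphi(d/m)$. This matches (8) for every $\beta$. It matches (7) when $\beta(j)$ has order $j^{-\gamma}$ with $\gamma<1$.

## VII. ESTIMATES FOR THE MIXING COEFFICIENTS

In this section $(x_t)$ is the chain of Theorem 9, with transition kernel $P$. Put

$$d_n(x)=\|P^n(x,\cdot)-\rho_X\|_{TV}.$$

We use two known facts.

- For a stationary Markov chain, $\beta(n)=\int d_n\,d\rho_X$. This is also the total variation distance between the law of $(x_1,x_{1+n})$ and $\rho_X\otimes\rho_X$; see [23].
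- For a strictly stationary sequence that is mixing in the ergodic-theoretic sense, either $\beta(n)\to0$ or $\beta(n)=1$ for all $n$; see [24, Theorem 4.1]. By the Markov property, (12) gives this form of mixing.

*Proof of Theorem 9(i):* By these facts, the law of $(x_1,x_{1+n})$ is singular to $\rho_X\otimes\rho_X$ for every $n\ge1$. If $\rho_X$ had an atom, (12) would contradict this singularity. So $\rho_X$ has no atoms, and the diagonal is a null set. Consequently there is a symmetric Borel set $\mathcal N\subset X\times X$ of product measure zero that almost surely contains all pairs $(x_i,x_j)$, including those with $i=j$.

The support of $\rho_X$ is infinite, so there are disjoint open sets $U_1,U_2,\dots$ of positive measure. Choose continuous functions $u_l:X\to[0,1]$ that vanish outside $U_l$, with $c_l=\int u_l\,d\rho_X>0$. Put $s_l=2^{-l-1}c_l^2$. Choose $m_1<m_2<\cdots$ such that $\varepsilon_m\le s_{l+1}^2$ whenever $m>m_l$.

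By inner regularity, there is a symmetric compact set $\mathcal N_l\subset\mathcal N$ such that

$$\mathbb P\big((x_i,x_j)\in\mathcal N_l\text{ for all }i,j\le m_l\big)\ge1-2^{-l}.\tag{31}$$

Give $X\times X$ the maximum metric, and let $K_l=\min\{1,\operatorname{dist}(\cdot,\mathcal N_l)/\epsilon_l\}$. Since $\mathcal N_l$ is a compact null set, we can choose $\epsilon_l>0$ with $\iint(1-K_l)\,d\rho_Xd\rho_X\le c_l^2/2$. Define

$$K(x,x')=\sum_{l\ge1}2^{-l}u_l(x)u_l(x')K_l(x,x').$$

This kernel is continuous and symmetric, with values in $[0,1]$. For $f_\rho=L_K1$, we have $\int_{U_l}f_\rho\,d\rho_X\ge s_l$, and hence $\int_{U_l}f_\rho^2\,d\rho_X\ge s_l^2$.

By the Borel–Cantelli lemma, almost surely the event in (31) holds for all large $l$. Take such an $l$, and let $m_{l-1}<m\le m_l$. If $x_j\in U_l$, then $K(x_i,x_j)=0$ for all $i\le m$. The coefficient $\alpha_j$ then affects only the penalty, so $\alpha_j^z=0$. If $x_j\notin U_l$, then $K(\cdot,x_j)$ vanishes on $U_l$. Therefore $f_{z,\eta}=0$ on $U_l$, and the error is at least $s_l^2\ge\varepsilon_m$. ∎

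For part (ii), we show that slow mixing forces the chain to avoid comparatively large sets. Links between hitting times and mixing rates are classical; see [25], [26]. We prove directly the form needed here.

*Lemma 18:* Suppose $\beta(n)\to0$ but $n^\gamma\beta(n)$ is unbounded. Let $\zeta=\gamma/(1+\gamma)$. There are disjoint Borel sets $A_l$ of positive measure and integers $m_l\to\infty$ such that

$$m_l^\zeta\rho_X(A_l)\to\infty,\qquad\mathbb P(x_t\notin A_l\text{ for all }t\le m_l)\ge\tfrac12.$$

*Proof:* All $\beta(n)$ are positive, since otherwise they would eventually vanish. The functions $d_n$ are nonincreasing in $n$, and $d_{n+j}\le P^jd_n$ by convexity. Put

$$\epsilon=4^{-\gamma-1},\qquad E_n=\{d_{2n}>\epsilon\},\qquad M_n=\Big\lfloor\frac{\epsilon n}{4\beta(n)}\Big\rfloor.$$

Then $\rho_X(E_n)\le\beta(2n)/\epsilon\to0$ and $M_n\to\infty$.

If $x\in E_n$ and $0\le j<n$, then $P^jd_n(x)\ge d_{2n}(x)>\epsilon$. Apply the Markov property at the first visit to $E_n$ to obtain

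$$n\epsilon\,\mathbb P(x_t\in E_n\text{ for some }t\le M_n)\le\mathbb E\sum_{t=1}^{M_n+n}d_n(x_t)=(M_n+n)\beta(n).$$

The probability on the left is at most $1/4+\beta(n)/\epsilon$, which is at most $1/2$ for large $n$.

Next fix $x$ and let $\nu=P^{2n}(x,\cdot)-\rho_X$. Since $\nu(X)=0$,

$$P^{4n}(x,\cdot)-\rho_X=\int\big(P^{2n}(x',\cdot)-\rho_X\big)\,d\nu(x').$$

The measure $|\nu|$ has mass $2d_{2n}(x)$ and is bounded by $P^{2n}(x,\cdot)+\rho_X$. Splitting the integral at $E_n$ gives

$$d_{4n}(x)\le2\epsilon\,d_{2n}(x)+P^{2n}(x,E_n)+\rho_X(E_n).$$

Integrating over $x$, we get

$$\beta(4n)\le2\epsilon\beta(n)+2\rho_X(E_n).\tag{32}$$

Suppose $M_n^\zeta\rho_X(E_n)$ were bounded. Then $\rho_X(E_n)\le C(\beta(n)/n)^\zeta$ for large $n$. Put $b(n)=n^\gamma\beta(n)$. Since $(1+\gamma)\zeta=\gamma$ and $\zeta<1$, inequality (32) would give

$$b(4n)\le\tfrac12b(n)+Cb(n)^\zeta\le\tfrac34b(n)+C'.$$

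So $b$ would be bounded along the powers of four, and hence everywhere by the monotonicity of $\beta$. This contradicts the assumption.

Thus $M_n^\zeta\rho_X(E_n)\to\infty$ along a subsequence $(n_l)$. Thin it so that the hitting probability above is always at most $1/2$ and $0<\rho_X(E_{n_{l+1}})\le\rho_X(E_{n_l})/3$. The sets

$$A_l=E_{n_l}\setminus\bigcup_{i>l}E_{n_i}$$

are disjoint, and $\rho_X(A_l)\ge\rho_X(E_{n_l})/2$. Take $m_l=M_{n_l}$. ∎

*Proof of Theorem 9(ii):* Each $z_t$ can be written as a function of $x_t$ and an auxiliary variable, with the auxiliary variables independent of each other and of the chain. Hence the mixing coefficients of $(z_t)$ are at most those of $(x_t)$. Theorem 7 and (11) show that (a) implies (b), and (b) plainly implies (c).

Assume (c). By polar decomposition and $\|T\|\le1$, the function $L_K1$ satisfies (9) for every $0<r\le1$. Part (i) with $\varepsilon_m=1/\log(m+1)$ therefore shows that $\beta(n)\to0$.

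Suppose (a) fails. Take $A_l$ and $m_l$ from Lemma 18, and write $p_l=\rho_X(A_l)$. Choose $l(1)<l(2)<\cdots$ such that

$$p_j^{1+r}\big(m_{l(j)}^\zeta\,p_{l(j)}\big)^r\ge j.$$

Define

$$K(x,x')=\sum_{j\ge1}1_{A_j}(x)1_{A_{l(j)}}(x'),\qquad f_\rho=\sum_{j\ge1}(p_jp_{l(j)})^{r/2}1_{A_j}.$$

By disjointness, both functions take values in $[0,1]$, and $T1_{A_j}=p_jp_{l(j)}1_{A_j}$. So (9) holds with $h_\rho$ equal to the indicator of $\bigcup_jA_j$.

Let $m=m_{l(j)}$. With probability at least $1/2$, no input lies in $A_{l(j)}$. Every function in $\mathcal H_{K,z}$ then vanishes on $A_j$, so for all $\eta$,

$$\|\pi(f_{z,\eta})-f_\rho\|_{\rho_X}^2\ge p_j^{1+r}p_{l(j)}^r\ge j\,m^{-r\zeta}.$$

Letting $j\to\infty$ contradicts (c). ∎

## VIII. CONCLUSIONS

Bounded functions built from a few points of a β-mixing sample obey a concentration inequality of the same form as a fixed class. This yields the optimal worst-case exponent for $l^q$-coefficient regularization over bounded kernels, for $1\le q\le2$ and $0<r\le1$. For stationary Markov chains satisfying (12), the implication can be reversed. A rate common to all bounded kernels requires β-mixing, and for $r<\min\{1,1/\gamma\}$ the rate (13) is equivalent to (2).

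The bound (10) depends polynomially on $1/\delta$, and the choice of $\eta$ uses $r$, $\delta$ and a bound on the mixing coefficients. The inverse theorem concerns algorithm (1) and Markov chains only, and its quantitative part uses Borel kernels that need not be continuous. We leave open an exact description of the non-Markov processes from which the algorithm learns at a given rate.
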